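# Overlap Suffices: A Short Proof of the Agent-by-agent Monotonic Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent-by-agent Policy Optimization (A2PO) updates a team of agents one at a time from a single rollout. Its guarantee is a bound on the gap between each agent's surrogate objective and the true return. Existing arguments that reach the full bound compare two policies at every time step and sum the errors, while the shorter perturbation argument reaches only a linear relaxation. In this paper, we obtain the full bound from one scalar inequality, found by inserting the minimum of two discounted visitation distributions into their flow equations. The proof needs no coupling, no induction over time and no separate lemma on product policies. It gives the single agent and joint bounds of A2PO in a slightly stronger form, and a two-state example attains the single agent bound.

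## 1 Introduction

Trust region methods optimize a surrogate objective estimated from the samples of an earlier policy (Kakade & Langford, 2002; Schulman et al., 2015). An update improves the return whenever the surrogate gain exceeds the surrogate error, so the main theoretical task is to bound that error. Wang et al. (2023) did this for cooperative multi-agent reinforcement learning (MARL) with sequential updates and a shared rollout. Their Theorem 1 bounds the error of one agent's update, and their Theorem 2 adds these errors over the team.

The difficulty in both theorems is distribution shift: the surrogate uses states visited before any agent was updated. Wang et al. control the shift by coupling the action distributions and proving that total variation is subadditive over agents. They then condition on a disagreement before time $t$, derive an advantage discrepancy lemma for each $t$, and sum a series.

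We replace these steps by a single observation. Let $\omega$ be the mass shared by the old and new discounted visitation distributions, and suppose the two joint policies share mass at least $c$ at every state. Both distributions receive mass $1-\gamma$ from the initial distribution, and at least a fraction $\gamma c$ of their shared mass is transported identically. Therefore
$$\omega\ \ge\ 1-\gamma+\gamma c\,\omega ,$$
and solving for $\omega$ gives the factor in the A2PO bound. Our contributions are:

1. **A shorter proof.** We prove both monotonic bounds of Wang et al. (2023) from the definitions, with their original constants and for updates of any size.
2. **An attained bound.** The same proof replaces the sum $\sum_j\alpha^j$ of the agents' total variation distances by $1-\prod_j(1-\alpha^j)$, which is no larger. The resulting bound for agent $i$ is attained whenever $\alpha^i\le 1/2$.

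## 2 Related Works

Kakade & Langford (2002) gave the performance difference identity and an improvement bound for mixture policies. Schulman et al. (2015) extended the bound to general policies by coupling. Wang et al. (2023) adapted the coupling to sequential updates, and Zhang et al. (2024) carried their bounds over to batches of agents. We keep the outer structure of the proof of Wang et al., which separates distribution shift from estimation error and then telescopes over agents. Our change is in the treatment of the shift.

Working directly with discounted visitation distributions is also standard. Achiam et al. (2017) use a resolvent identity, as do Xie et al. (2026) for sequentially updated teams. Moulin & Neu (2023, Lemma A.1) use the flow equation to bound a relative entropy in terms of itself. The shift estimates in these works are unbounded as $\gamma\to1$, and they do not give the full A2PO bound.

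The closest argument is that of Lobel & Parr (2024), from whom we take the idea of tracking overlap instead of distance. They note a similar device in Jiang et al. (2016). To prove a tight simulation lemma, they bound the overlap of two time-$t$ distributions by induction and then sum over $t$. We take the overlap after discounting, which removes both the induction and the series, and we treat the agents' factors in the same inequality. The resulting distance estimate for a pair of Markov chains is not itself new. It follows from their result, and Johndrow & Mattingly (2017) obtain an estimate of the same form for long-time averages by coupling. Our contribution is the direct derivation and the proof of the A2PO bounds that it gives.

## 3 Trust Region Bounds through Visitation Overlap

### 3.1 MARL Problem Formulation

There are $n$ agents, a state space $\mathcal S$ and a joint action space $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^n$. The environment has a bounded reward $r(s,\boldsymbol a)$, a transition function $\mathcal T(s'|s,\boldsymbol a)$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. Like Wang et al., we write the argument for discrete spaces. Appx. A.5 covers continuous ones.

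A joint policy is a product $\boldsymbol\nu(\boldsymbol a|s)=\prod_j\nu^j(a^j|s)$. Its value function is $V^{\boldsymbol\nu}(s)=\mathbb E_{\boldsymbol\nu}[\sum_{t\ge0}\gamma^tr(s_t,\boldsymbol a_t)\mid s_0=s]$, and its return is $\mathcal J(\boldsymbol\nu)=\mathbb E_\rho[V^{\boldsymbol\nu}]$. Its advantage function and discounted visitation distribution are
$$A^{\boldsymbol\nu}(s,\boldsymbol a)=r(s,\boldsymbol a)+\gamma\,\mathbb E_{s'\sim\mathcal T(\cdot|s,\boldsymbol a)}[V^{\boldsymbol\nu}(s')]-V^{\boldsymbol\nu}(s),\qquad d^{\boldsymbol\nu}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\boldsymbol\nu).$$
Separating the term $t=0$ gives the *flow equation*
$$d^{\boldsymbol\nu}(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,\boldsymbol a}d^{\boldsymbol\nu}(s)\,\boldsymbol\nu(\boldsymbol a|s)\,\mathcal T(s'|s,\boldsymbol a).\tag{1}$$
The total variation distance is $D_{TV}(p\|q)=\frac12\sum_x|p(x)-q(x)|$.

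### 3.2 Distribution Shift in Sequential Policy Updates

Number the agents in the order of their updates. Agent $j$ replaces $\pi^j$ by an arbitrary policy $\bar\pi^j$, so the joint policy after $i$ updates is
$$\hat{\boldsymbol\pi}^i=\bar\pi^1\times\dots\times\bar\pi^i\times\pi^{i+1}\times\dots\times\pi^n,\qquad \hat{\boldsymbol\pi}^0=\boldsymbol\pi,\quad\hat{\boldsymbol\pi}^n=\bar{\boldsymbol\pi}.$$
Agent $i$ uses an estimate $\hat A^i(s,\boldsymbol a)$ of $A^{\hat{\boldsymbol\pi}^{i-1}}(s,\boldsymbol a)$. In A2PO this is the preceding-agent off-policy correction (PreOPC), written $A^{\boldsymbol\pi,\hat{\boldsymbol\pi}^{i-1}}$ by Wang et al. We allow any bounded estimate. The surrogate objectives of agent $i$ and of the team are
$$\mathcal L_{\hat{\boldsymbol\pi}^{i-1}}(\hat{\boldsymbol\pi}^i)=\mathcal J(\hat{\boldsymbol\pi}^{i-1})+\frac{\mathbb E_{(s,\boldsymbol a)\sim(d^{\boldsymbol\pi},\hat{\boldsymbol\pi}^i)}[\hat A^i]}{1-\gamma},\qquad
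\mathcal G_{\boldsymbol\pi}(\bar{\boldsymbol\pi})=\mathcal J(\boldsymbol\pi)+\sum_{i=1}^n\frac{\mathbb E_{(s,\boldsymbol a)\sim(d^{\boldsymbol\pi},\hat{\boldsymbol\pi}^i)}[\hat A^i]}{1-\gamma}.$$
Their errors are bounded in terms of
$$\alpha^j=\sup_sD_{TV}\big(\pi^j(\cdot|s)\|\bar\pi^j(\cdot|s)\big),\qquad \epsilon^i=\sup_{s,\boldsymbol a}|A^{\hat{\boldsymbol\pi}^{i-1}}|,\qquad \xi^i=\sup_{s,\boldsymbol a}|\hat A^i-A^{\hat{\boldsymbol\pi}^{i-1}}|,$$
and of the accumulated policy changes
$$\sigma^i=\sum_{j\le i}\alpha^j,\qquad \eta^i=1-\prod_{j\le i}(1-\alpha^j).$$
We have $0\le\eta^i\le\sigma^i$, because $\eta^0=0$ and $\eta^i-\eta^{i-1}=\alpha^i\prod_{j<i}(1-\alpha^j)\in[0,\alpha^i]$.

**Remark.** The obvious short argument does not suffice. Let $D=D_{TV}(d^{\boldsymbol\pi}\|d^{\hat{\boldsymbol\pi}^i})$. Subtracting the two flow equations and applying the triangle inequality gives $D\le\gamma D+\gamma\sigma^i$, which leads only to Eq. (4c) below. Compared with Eq. (4b), the form that Wang et al. use to rank algorithms, this loses a factor $1+\gamma\sigma^i/(1-\gamma)$ in the shift term. The factor exceeds 20 for $\gamma=0.99$ and $\sigma^i=0.2$. The loss arises because the policy change is also charged to mass on which the two distributions already differ.

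### 3.3 Visitation Overlap

We avoid this loss by taking the minimum of the two flow equations instead of their difference.

**Proposition 1 (Overlap Inequality).** *The overlap $\omega=\sum_s\min\{d^{\boldsymbol\pi}(s),d^{\hat{\boldsymbol\pi}^i}(s)\}$ satisfies*
$$\omega\ \ge\ 1-\gamma+\gamma(1-\eta^i)\,\omega.\tag{2}$$

The proof is in Appx. A.2. For $x\ge0$, define
$$B(x)=\frac1{1-\gamma}-\frac1{1-\gamma(1-x)}=\frac{\gamma x}{(1-\gamma)(1-\gamma+\gamma x)}.$$
The first expression shows that $B$ is nondecreasing, and the second shows that $B(x)\le\gamma x/(1-\gamma)^2$. Solving Eq. (2) gives $\omega\ge(1-\gamma)/(1-\gamma(1-\eta^i))$, that is,
$$\frac{1-\omega}{1-\gamma}\le B(\eta^i).\tag{3}$$
This is the only estimate of distribution shift that the two theorems need. Their proofs are in Appx. A.3.

**Theorem 1 (Single Agent Monotonic Bound).** *For every agent $i$,*
$$\big|\mathcal J(\hat{\boldsymbol\pi}^i)-\mathcal L_{\hat{\boldsymbol\pi}^{i-1}}(\hat{\boldsymbol\pi}^i)\big|\ \le\ 4\epsilon^i\alpha^iB(\eta^i)+\frac{\xi^i}{1-\gamma}\tag{4a}$$
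$$\le\ 4\epsilon^i\alpha^i\Big(\frac1{1-\gamma}-\frac1{1-\gamma(1-\sum_{j\le i}\alpha^j)}\Big)+\frac{\xi^i}{1-\gamma}\tag{4b}$$
$$\le\ \frac{4\gamma\epsilon^i}{(1-\gamma)^2}\,\alpha^i\sum_{j\le i}\alpha^j+\frac{\xi^i}{1-\gamma}.\tag{4c}$$

**Theorem 2 (Joint Monotonic Bound).** *Let $\epsilon=\max_i\epsilon^i$. Then*
$$\big|\mathcal J(\bar{\boldsymbol\pi})-\mathcal G_{\boldsymbol\pi}(\bar{\boldsymbol\pi})\big|\ \le\ 4\epsilon\sum_{i=1}^n\alpha^iB(\eta^i)+\frac{\sum_i\xi^i}{1-\gamma}\tag{5a}$$
$$\le\ 4\epsilon\sum_{i=1}^n\alpha^i\Big(\frac1{1-\gamma}-\frac1{1-\gamma(1-\sum_{j\le i}\alpha^j)}\Big)+\frac{\sum_i\xi^i}{1-\gamma}\tag{5b}$$
$$\le\ \frac{4\gamma\epsilon}{(1-\gamma)^2}\sum_{i=1}^n\alpha^i\sum_{j\le i}\alpha^j+\frac{\sum_i\xi^i}{1-\gamma}.\tag{5c}$$

Lines (b) and (c) are Theorems 1 and 2 of Wang et al. (2023), and line (a) is the strengthening. No powers of $1-\sigma^i$ occur in the proof, so the case $\sigma^i>1$ needs no separate care. Tab. 1 compares the available arguments.

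**Table 1:** Ways of controlling the distribution shift.

| Argument | Main device | Estimate for each $t$, then a series | Strong enough for Eq. (4b) |
|---|---|---|---|
| Schulman et al. (2015); Wang et al. (2023) | Coupled trajectories | Yes | Yes |
| Lobel & Parr (2024) | Induction on time-$t$ overlaps | Yes | Yes |
| Achiam et al. (2017) | Resolvent identity | No | No |
| This paper | Minimum of two flow equations | No | Yes |

## 4 Tightness of the Single Agent Bound

For $\alpha^i\le 1/2$, no bound in terms of the same parameters can improve on Eq. (4a).

**Proposition 2.** *Fix $i\le n$ and $\gamma\in[0,1)$. Prescribe $\epsilon^i,\xi^i\ge0$ and $\alpha^1,\dots,\alpha^n\in[0,1]$ with $\alpha^i\le1/2$. There are a two-state problem, policies and an estimate $\hat A^i$ with these parameters for which Eq. (4a) is an equality.*

In the construction, given in Appx. A.4, any deviation by an updated agent sends the system to an absorbing state. In that state the effect of agent $i$'s update has the opposite sign. We make no corresponding claim for the joint bound.

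## 5 Conclusion

We have derived the monotonic bounds of A2PO from one inequality for the overlap of two discounted visitation distributions. The inequality treats the state distribution and the agents' policies as factors of a single product, and so handles the horizon and the number of agents in one step. The single agent bound it yields is exact in the worst case for $\alpha^i\le1/2$.

# Supplementary Material

## A Proofs

### A.1 Notations

Fix an agent $i$, and write $\boldsymbol\mu=\hat{\boldsymbol\pi}^{i-1}$ and $\boldsymbol\nu=\hat{\boldsymbol\pi}^i$. For distributions $p,q$ and a bounded function $f$,
$$\sum_x\min\{p(x),q(x)\}=1-D_{TV}(p\|q),\qquad\big|\mathbb E_p[f]-\mathbb E_q[f]\big|\le2D_{TV}(p\|q)\sup|f|.\tag{6}$$
The identity follows from $\min\{u,v\}=\frac12(u+v-|u-v|)$, and the inequality is the triangle inequality.

### A.2 Proof of the Overlap Inequality

*Proof of Proposition 1.* Let
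$$m(s)=\min\{d^{\boldsymbol\pi}(s),d^{\boldsymbol\nu}(s)\},\qquad\kappa(\boldsymbol a|s)=\prod_{j=1}^n\min\{\pi^j(a^j|s),\nu^j(a^j|s)\}.$$
Factor by factor, $m(s)\kappa(\boldsymbol a|s)$ is at most both $d^{\boldsymbol\pi}(s)\boldsymbol\pi(\boldsymbol a|s)$ and $d^{\boldsymbol\nu}(s)\boldsymbol\nu(\boldsymbol a|s)$. Thus Eq. (1) gives the same lower bound for $d^{\boldsymbol\pi}(s')$ and $d^{\boldsymbol\nu}(s')$, and hence for their minimum:
$$m(s')\ \ge\ (1-\gamma)\rho(s')+\gamma\sum_{s,\boldsymbol a}m(s)\,\kappa(\boldsymbol a|s)\,\mathcal T(s'|s,\boldsymbol a).\tag{7}$$
The sum $\sum_{\boldsymbol a}\kappa(\boldsymbol a|s)$ factors over the agents. By Eq. (6), its $j$th factor is at least $1-\alpha^j$ for $j\le i$ and equals $1$ for $j>i$, so the sum is at least $1-\eta^i$. Summing Eq. (7) over $s'$ now gives $\omega\ge1-\gamma+\gamma(1-\eta^i)\omega$. $\square$

### A.3 Proofs of the Monotonic Bounds

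*Proof of Theorem 1.* Let $g(s)=\mathbb E_{\boldsymbol a\sim\boldsymbol\nu(\cdot|s)}[A^{\boldsymbol\mu}(s,\boldsymbol a)]$. The same expectation under $\boldsymbol\mu$ is zero by the Bellman equation. The policies $\boldsymbol\mu$ and $\boldsymbol\nu$ differ only in the $i$th factor, so their total variation distance at any state is at most $\alpha^i$. By Eq. (6),
$$|g(s)|\le2\epsilon^i\alpha^i.$$

Multiplying Eq. (1) by $V^{\boldsymbol\mu}(s')$ and summing over $s'$ gives
$$\mathbb E\big[\gamma V^{\boldsymbol\mu}(s')-V^{\boldsymbol\mu}(s)\big]=-(1-\gamma)\mathcal J(\boldsymbol\mu),\qquad(s,\boldsymbol a,s')\sim(d^{\boldsymbol\nu},\boldsymbol\nu,\mathcal T).$$
Under the same distribution, $\mathbb E[r]=(1-\gamma)\mathcal J(\boldsymbol\nu)$ by the definition of $d^{\boldsymbol\nu}$. Adding the two gives the performance difference identity $\mathbb E_{d^{\boldsymbol\nu}}[g]=(1-\gamma)(\mathcal J(\boldsymbol\nu)-\mathcal J(\boldsymbol\mu))$. Therefore
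$$\mathcal J(\boldsymbol\nu)-\mathcal L_{\boldsymbol\mu}(\boldsymbol\nu)=\frac{\mathbb E_{d^{\boldsymbol\nu}}[g]-\mathbb E_{d^{\boldsymbol\pi}}[g]}{1-\gamma}+\frac{\mathbb E_{(s,\boldsymbol a)\sim(d^{\boldsymbol\pi},\boldsymbol\nu)}[A^{\boldsymbol\mu}-\hat A^i]}{1-\gamma}.\tag{8}$$
By Eqs. (6) and (3), the first term has absolute value at most
$$4\epsilon^i\alpha^i\,\frac{1-\omega}{1-\gamma}\le4\epsilon^i\alpha^iB(\eta^i).$$
The second term has absolute value at most $\xi^i/(1-\gamma)$. This proves Eq. (4a). Eqs. (4b) and (4c) follow from $B(\eta^i)\le B(\sigma^i)\le\gamma\sigma^i/(1-\gamma)^2$. $\square$

*Proof of Theorem 2.* The returns telescope, so
$$\mathcal J(\bar{\boldsymbol\pi})-\mathcal G_{\boldsymbol\pi}(\bar{\boldsymbol\pi})=\sum_{i=1}^n\big(\mathcal J(\hat{\boldsymbol\pi}^i)-\mathcal L_{\hat{\boldsymbol\pi}^{i-1}}(\hat{\boldsymbol\pi}^i)\big).$$
Applying Eq. (4a) to each term and using $\epsilon^i\le\epsilon$ gives Eq. (5a). The same two inequalities for $B$ give Eqs. (5b) and (5c). $\square$

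### A.4 Proof of Tightness

*Proof of Proposition 2.* Let $\mathcal S=\{-1,+1\}$ with initial state $-1$, and let every agent have actions $\{-1,0,+1\}$. The next state is $+1$ if some agent plays $+1$, and otherwise the state is unchanged. In both states:

- $\pi^j$ plays $-1$ with probability $\alpha^j$, and $0$ otherwise;
- $\bar\pi^j$ plays $+1$ with probability $\alpha^j$, and $0$ otherwise.

Their total variation distance is $\alpha^j$. Define
$$r(s,\boldsymbol a)=s\,h(a^i),\qquad h(\pm1)=\pm\epsilon^i,\qquad h(0)=\frac{\epsilon^i\alpha^i}{1-\alpha^i}.$$
Since $\alpha^i\le1/2$, we have $\max|h|=\epsilon^i$. The mean of $h$ is $0$ under $\pi^i$ and $2\epsilon^i\alpha^i$ under $\bar\pi^i$. Hence $V^{\boldsymbol\mu}=0$, $A^{\boldsymbol\mu}=r$, $\max|A^{\boldsymbol\mu}|=\epsilon^i$ and $g(s)=2\epsilon^i\alpha^is$.

Under $\boldsymbol\pi$ the state stays at $-1$. Under $\boldsymbol\nu$, Eq. (1) reads
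$$d^{\boldsymbol\nu}(-1)=1-\gamma+\gamma(1-\eta^i)\,d^{\boldsymbol\nu}(-1),$$
so $d^{\boldsymbol\nu}(+1)=(1-\gamma)B(\eta^i)$. The first term of Eq. (8) therefore equals $4\epsilon^i\alpha^iB(\eta^i)$. With $\hat A^i=r-\xi^i$, the second term equals $\xi^i/(1-\gamma)$. $\square$

This $\hat A^i$ is the one-step temporal difference of the constant critic $V=\xi^i/(1-\gamma)$. It is therefore a PreOPC estimate with trace parameter $\lambda=0$.

### A.5 Continuous Spaces

Let the state and action spaces be measurable spaces, let $\mathcal T$ be any Markov kernel, and let $r$ and $\hat A^i$ be bounded and measurable. Suppose each agent's policies have jointly measurable densities with respect to a $\sigma$-finite measure on its action space.

Define $\kappa$ from these densities as in Appx. A.2. Take the densities of $d^{\boldsymbol\pi}$ and $d^{\boldsymbol\nu}$ with respect to $d^{\boldsymbol\pi}+d^{\boldsymbol\nu}$, and let $m$ be the measure whose density is their minimum. Then $m$ is the largest measure dominated by both distributions, and its mass is $\omega=1-D_{TV}(d^{\boldsymbol\pi}\|d^{\boldsymbol\nu})$. By Eq. (1), the right side of Eq. (7) is a measure dominated by both, so Eq. (7) holds as an inequality of measures. The rest of Appx. A.2 and A.3 applies with sums replaced by integrals.
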